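\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{The critical rate of data replacement in high-order tuners\\ with concurrent learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-order tuners with concurrent learning are momentum algorithms that identify the parameters of a linear model from a stack of recorded data. Le and Teel proved their stability for a fixed stack and left the analysis of a changing stack open. In this work, we show that replacing data can make these tuners diverge, even when the data are noiseless, the regressor is persistently exciting, and the stack is always sufficiently rich. We also locate the replacement rate at which this begins. For the normalized tuners, with gains satisfying $\kappa\coloneqq\gamma/(\beta\mu)\le 1/2$, we give an explicit time $h_0$ that depends only on the gains. If recordings, or deletions, are at least $(1+2\kappa^2/5)h_0$ apart, the tuner is uniformly globally stable for every regressor, dimension, finite stack size and selection rule, and exponentially stable under excitation. At the spacing $(1-\kappa^4)h_0$ there is a divergent example with two parameters. The worst-case critical rate is therefore asymptotic to $\frac89\beta^2\mu/\gamma$ points per unit time as $\kappa\to0$. For a tuner driven only by a sliding-window integral of the data, stability for all regressors and window lengths holds if and only if $\gamma\le\frac89\beta^2\mu$.
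\end{abstract}

\section{Introduction}

Concurrent learning (CL) adds to the gradient algorithm a term built from recorded input-output data. If the stack of recorded regressors has full rank, the parameter error decays exponentially without persistent excitation \cite{cj10}. Since memory is finite, online implementations overwrite old points, either cyclically or so as to increase the smallest singular value of the stack \cite{cj11}. For the gradient algorithm with exact data this is harmless, because one quadratic Lyapunov function serves every stack \cite{cymj13}. A dwell time between changes of the stack appears in \cite{krcd17}, but there it limits the effect of errors in the recorded data, and the Lyapunov function is still common to all stacks.

High-order tuners \cite{morse92,gaudio21} pass the gradient through a filter, which gives the estimate momentum. Le and Teel \cite{lt22} combined them with CL and proved uniform global asymptotic stability for a fixed, sufficiently rich stack. Momentum-based CL with restarts is studied in \cite{ochoa21,ochoa24}, also with fixed data. The Lyapunov function of \cite{lt22} contains the data matrix, so it jumps upward when a point is recorded, and \cite[Sec.~IV-B]{lt22} leaves the stability of online recording unanalyzed. Standard dwell-time arguments \cite{liberzon03} can be applied to that function, but the dwell time they give grows without bound as the richness of the stack decreases. We know of no earlier result that decides whether a dwell time is needed, or whether one dwell time can serve all stacks.

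In this work, we answer both questions affirmatively and give bounds on the critical dwell time that match as the gain ratio $\gamma/(\beta\mu)$ tends to zero. The bounds hold throughout the gain range $\beta\ge2\gamma/\mu$ used in \cite{gaudio21,lt22}. In Section~\ref{sec:stab}, we prove stability under a dwell time that is independent of the dimension, the size of the stack, and its richness. In Section~\ref{sec:instab}, we construct a divergent example with a slightly shorter dwell time. We also show that the recording criterion used in \cite{lt22}, if combined with cyclic replacement, diverges on a sinusoidal regressor once the stack exceeds an explicit size. In Section~\ref{sec:window}, we obtain exact thresholds for a sliding-window memory. In Section~\ref{sec:num}, we evaluate the bounds at the gains used in \cite{lt22}.

Two ingredients have classical origins. Lyapunov functions that depend on a timer through a scalar differential equation, or whose extra terms vanish at sampling times, come from sampled-data control \cite{ctn07,nht08}. Instability caused by a rotating anisotropic stiffness is known in mechanics; see \cite{bottema76} on Brouwer's rotating vessel. Our contribution is a weighting of each data point by its age, together with a rotating example that shows this weighting to be asymptotically optimal.

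\section{Notation and definitions}

We write $|x|$ for the Euclidean norm and $s_+\coloneqq\max\{s,0\}$. In $\R^2$, the standard basis is $e_1,e_2$, and $R(s)$ is the rotation through the angle $s$. We set $\Omega\coloneqq R(\pi/2)$ and $u(s)\coloneqq R(s)e_2=(-\sin s,\cos s)$.

For an $h$-periodic scalar function $f$, let $\avg{f}$ be its mean, $\tilde f\coloneqq f-\avg f$, and $\|f\|\coloneqq\avg{f^2}^{1/2}$. If $f$ takes values in an interval of length $D$, then $\|\tilde f\|\le D/2$. We use Wirtinger's inequalities for Lipschitz functions: $\|\tilde f\|\le\frac{h}{2\pi}\|\dot f\|$ if $f$ is $h$-periodic, and $\int_0^hf^2\le\frac{h^2}{\pi^2}\int_0^h\dot f^2$ if $f(0)=f(h)=0$.

A linear time-varying system is uniformly globally stable (UGS) if there is $C$ such that every solution satisfies $|x(t)|\le C|x(t_\circ)|$ for all $t\ge t_\circ\ge0$. It is uniformly globally exponentially stable (UGES) if this holds with an additional factor $\exp(-C'(t-t_\circ))$, where $C'>0$. A solution diverges exponentially if $|x(t)|\ge C\exp(C't)$ for some $C,C'>0$. A regressor $\phi$ is persistently exciting (PE) if it is bounded and there are $T,\delta>0$ such that $\int_t^{t+T}\phi\phi^T\ge\delta I$ for all $t\ge0$.

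\section{Uniform global stability in high-order tuners via a dwell time on the data}
\label{sec:stab}

Let $\phi:\R_{\ge0}\to\R^n$ be piecewise continuous, and let $y^*(t)=\phi^T(t)\theta^*$. A data point $k\ge1$ consists of a vector $\phi_k$, its output $y_k^*=\phi_k^T\theta^*$, a recording time $t_k$, and a deletion time $t_k'\in(t_k,\infty]$. A point recorded online has $t_k\ge0$ and $\phi_k=\phi(t_k)$. A preloaded point has $t_k=-\infty$ and arbitrary $\phi_k$. The stack at time $t$ is
\[
\I(t)\coloneqq\{k:t_k\le t<t_k'\}.
\]
We assume that each bounded interval contains finitely many recordings and that the stack never holds more than $\overline N$ points, for some finite $\overline N$.

With $\N_t\coloneqq1+\mu|\phi(t)|^2$, consider the tuner
\begin{equation}
\label{eq:tuner}
\begin{aligned}
\dot\theta&=-\beta(\theta-\vartheta),\\
\dot\vartheta&=-\gamma_0\frac{\phi(t)\left(\phi^T(t)\theta-y^*(t)\right)}{\N_t}
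-\gamma\sum_{k\in\I(t)}\frac{\phi_k\left(\phi_k^T\theta-y_k^*\right)}{1+\mu|\phi_k|^2},
\end{aligned}
\end{equation}
where $\beta,\gamma,\mu>0$ and $\gamma_0\ge0$. The choice $\gamma_0=\gamma$ gives the normalized CL tuner of \cite[Thm.~4]{lt22}, and $\gamma_0=0$ gives the data-only tuner of \cite[Thm.~5]{lt22}. Define
\[
\kappa\coloneqq\frac{\gamma}{\beta\mu},\qquad
a\coloneqq\frac{\gamma_0}{\beta\mu},\qquad
\psi(t)\coloneqq\frac{\sqrt\mu\,\phi(t)}{\sqrt{\N_t}},\qquad
\psi_k\coloneqq\frac{\sqrt\mu\,\phi_k}{\sqrt{1+\mu|\phi_k|^2}},
\]
so that $|\psi|,|\psi_k|<1$. In the variables $z\coloneqq\theta-\theta^*$ and $v\coloneqq\vartheta-\theta$, the tuner is
\begin{equation}
\label{eq:err}
\dot z=\beta v,\qquad \dot v=-\beta v-\beta K(t)z,\qquad
K(t)\coloneqq a\,\psi(t)\psi^T(t)+\kappa\sum_{k\in\I(t)}\psi_k\psi_k^T.
\end{equation}
Statements about stability and divergence refer to $x\coloneqq(z,v)$. In all proofs we rescale time so that $\beta=1$, and \eqref{eq:err} becomes $\ddot z+\dot z+Kz=0$.

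\begin{assumption}
\label{as:dwell}
The stack has dwell time $h$. That is, either the finite recording times of distinct points differ by at least $h$, or the finite deletion times of distinct points differ by at least $h$.
\end{assumption}

\begin{assumption}
\label{as:exc}
There are $T,\delta>0$ such that $\int_t^{t+T}K(s)\,ds\ge\delta I$ for all $t\ge0$.
\end{assumption}

Assumption~\ref{as:exc} holds if $\gamma_0>0$ and $\phi$ is PE. It also holds if the stack is \emph{uniformly rich}, meaning that $\sum_{k\in\I(t)}\psi_k\psi_k^T$ is bounded below by a fixed positive multiple of $I$.

The time scale that governs our results is
\begin{equation}
\label{eq:h0}
h_0\coloneqq\frac{\kappa}{\beta r},\qquad
r\coloneqq\frac{(\sigma-1)(\sigma+2)^2}{18},\qquad
\sigma\coloneqq\sqrt{4-3a}.
\end{equation}
Note that $r=8/9$ when $a=0$. The number $r$ arises from a tangency. Let
\[
p(c)\coloneqq c-1-\frac{ac^2}{4},\qquad c_\star\coloneqq\frac{6}{2+\sigma}.
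\]
Since $ac_\star/2=2-\sigma$, substitution gives
\begin{equation}
\label{eq:tangent}
p_\star\coloneqq p(c_\star)=\frac{2(\sigma-1)}{\sigma+2}=\frac{rc_\star^3}{6},\qquad
b\coloneqq p'(c_\star)=\sigma-1=\frac{rc_\star^2}{2}.
\end{equation}
For $0\le a\le1/2$ we have $\sqrt{5/2}\le\sigma\le2$, and hence
\begin{equation}
\label{eq:ranges}
1.5\le c_\star\le1.68,\qquad r\ge0.414,\qquad 0<p_\star\le\tfrac12 .
\end{equation}
Because $p$ is concave and $rc^3/6$ is convex for $c\ge0$, \eqref{eq:tangent} also implies
\begin{equation}
\label{eq:below}
p(c)\le rc^3/6\qquad\forall c\ge0.
\end{equation}

The following lemma provides the timer for our Lyapunov function.

\begin{lemma}
\label{lem:timer}
Let $\beta=1$, $a\le1/2$, $\kappa\le1/2$, and $h=(1+2\kappa^2/5)h_0$. Define
\[
S(s)\coloneqq\kappa\sum_{j\ge0}(c_\star-s-jh)_+^2 .
\]
There are $\lambda>0$ and a Lipschitz function $d:\R_{\ge0}\to[0,c_\star-1)$, vanishing at $0$ and on $[h,\infty)$, such that for almost every $\tau$,
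\begin{equation}
\label{eq:timer}
\dot d\ge f(\tau,d)\coloneqq S(\tau+d)-2p(c_\star-d)+\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Let $E\coloneqq2p_\star h_0\kappa^2$ and $\lambda\coloneqq0.03E/h$. The function $f$ is locally Lipschitz and nonincreasing in $\tau$. If $f(0,0)\le0$, take $d\equiv0$. Otherwise, solve $\dot d=f(\tau,d)$ from $d(0)=0$ until the first time $\tau_1>0$ at which $d=0$ or $\tau+d=h$.

Suppose that $\tau_1+d(\tau_1)<h$. Then $d$ has returned to zero from above, so $f(\tau_1,0)\le0$. Extending $d$ by zero therefore preserves \eqref{eq:timer}. Moreover, $f>0$ whenever $d\ge c_\star-1$, because $p(c)\le0$ for $c\le1$. A solution that returns to zero thus never reaches $c_\star-1$, and the lemma holds.

It remains to exclude $\tau_1+d(\tau_1)=h$. In that case, extend $d$ by $d(\tau)=h-\tau$ on $[\tau_1,h]$. Then $d(0)=d(h)=0$, and
\[
(1+\dot d)\bigl(\dot d-f(\tau,d)\bigr)=0\quad\text{almost everywhere on }[0,h].
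\]
We integrate this identity. By \eqref{eq:tangent},
\[
\int_0^h(1+\dot d)\,S(\tau+d)\,d\tau=\int_0^hS(s)\,ds=\frac{\kappa c_\star^3}{3}=2p_\star h_0 .
\]
Also $p(c_\star-d)=p_\star-bd-ad^2/4$, and $\dot d$ times any polynomial in $d$ integrates to zero. It follows that
\begin{equation}
\label{eq:balance}
2p_\star(h-h_0)-\lambda h=\int_0^h\Bigl(2bd+\frac a2d^2-\dot d^2\Bigr)d\tau .
\end{equation}
The left side equals $0.37E$. To bound the right side, let $X\coloneqq(\int_0^h\dot d^2)^{1/2}$ and note that $h\le1.1h_0\le1.33$. Then
\[
\int_0^hd=\int_0^h\Bigl(\frac h2-\tau\Bigr)\dot d\le\sqrt{\frac{h^3}{12}}\,X,\qquad
\frac a2\int_0^hd^2\le\frac{ah^2}{2\pi^2}X^2\le0.05X^2 .
\]
Maximizing over $X$ shows that the right side of \eqref{eq:balance} is at most $b^2h^3/11.4$. By \eqref{eq:tangent} and \eqref{eq:ranges}, $b^2h_0^3=\frac{3c_\star}{4r}E\le3.05E$. The right side is therefore at most $(1.331)(3.05)E/11.4<0.36E$, which is a contradiction.
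\end{proof}

\begin{theorem}
\label{thm:stable}
Let $a\le1/2$ and $\kappa\le1/2$. Under Assumption~\ref{as:dwell} with
\[
h\ge\Bigl(1+\frac{2\kappa^2}{5}\Bigr)h_0,
\]
the tuner \eqref{eq:tuner} is UGS. If Assumption~\ref{as:exc} also holds, it is UGES. The constants in these estimates depend only on the gains and $\overline N$ and, for UGES, on $T$ and $\delta$.
\end{theorem}

\begin{proof}
We may take $h=(1+2\kappa^2/5)h_0$. Suppose first that the recording times are separated by $h$. Let $\tau(t)$ be the time since the latest online recording, with $\tau=\infty$ and $d(\infty)=0$ if there has been none. With $d$ from Lemma~\ref{lem:timer}, define
\[
c(t)\coloneqq c_\star-d(\tau(t)),\qquad
w_k(t)\coloneqq\min\{t-t_k,\,c(t)\},\qquad
q_k\coloneqq c-w_k=(c-(t-t_k))_+ .
\]
The function $c$ is Lipschitz, including at recording times, and $1<\inf c\le\sup c\le c_\star$. The ages of the points in the stack, in increasing order, are at least $\tau,\tau+h,\tau+2h,\dots$. Hence $\kappa\sum_{k\in\I(t)}q_k^2\le S(\tau+d)\le S(0)$, and \eqref{eq:timer} gives
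\begin{equation}
\label{eq:cdot}
\dot c-2p(c)+\kappa\sum_{k\in\I(t)}q_k^2\le-\lambda
\end{equation}
almost everywhere. In particular $\dot c\le2p_\star\le1$, so $\dot w_k\le1$.

Consider
\begin{equation}
\label{eq:V}
V\coloneqq|z+v|^2+(c-1)|v|^2+\kappa\sum_{k\in\I(t)}w_k\,(\psi_k^Tz)^2 .
\end{equation}
It is bounded above and below by positive multiples of $|x|^2$. A new point enters with $w_k=0$, so recordings do not change $V$. Deletions can only decrease it.

Write $z_k\coloneqq\psi_k^Tz$ and $v_k\coloneqq\psi_k^Tv$, and likewise $z_0\coloneqq\psi^Tz$ and $v_0\coloneqq\psi^Tv$. Between changes of the stack,
\begin{equation}
\label{eq:Vdot}
\dot V=(\dot c+2-2c)|v|^2-2a\,(z_0^2+cz_0v_0)-\kappa\sum_{k\in\I(t)}\bigl[(2-\dot w_k)z_k^2+2q_kz_kv_k\bigr].
\end{equation}
We use $\dot w_k\le1$, complete the squares, and apply $v_k^2\le|v|^2$ and \eqref{eq:cdot}. This yields
\[
\dot V\le-\lambda|v|^2-2a\Bigl(z_0+\frac c2v_0\Bigr)^2-\kappa\sum_{k\in\I(t)}(z_k+q_kv_k)^2\le0,
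\]
which proves UGS.

Next, note that
\[
z^TKz\le2a\Bigl(z_0+\frac c2v_0\Bigr)^2+2\kappa\sum_{k\in\I(t)}(z_k+q_kv_k)^2+\Bigl(\frac{ac_\star^2}{2}+2S(0)\Bigr)|v|^2 .
\]
Thus $\dot V\le-\delta_1(|v|^2+z^TKz)$ for some $\delta_1>0$ that depends only on the gains. For $s,s'\in[t,t+T]$ we have $|z(s)-z(s')|^2\le T\int_t^{t+T}|v|^2$. Assumption~\ref{as:exc} then gives
\[
\delta|z(s)|^2\le2\int_t^{t+T}z^TKz+2(a+\kappa\overline N)T^2\int_t^{t+T}|v|^2 .
\]
Consequently, for a constant $C$,
\[
T\,V(t+T)\le\int_t^{t+T}V\le C\bigl(V(t)-V(t+T)\bigr).
\]
So $V$ contracts by the factor $C/(C+T)$ on every interval of length $T$, which proves UGES.

Finally, suppose that the deletion times are separated by $h$. Write \eqref{eq:err} as $\dot x=A(t)x$, and observe that
\[
H\coloneqq\begin{bmatrix}I&I\\I&0\end{bmatrix}
\quad\text{satisfies}\quad
HA=\begin{bmatrix}-K&0\\0&I\end{bmatrix}=A^TH .
\]
Let $\Phi$ be the transition matrix. Fix an interval $[t_\circ,t_f]$, and let $\hat\Phi$ be the transition matrix for the reversed coefficient $\hat A(t)\coloneqq A(t_\circ+t_f-t)$. The matrix $Y(t)\coloneqq\Phi(t_f,t_\circ+t_f-t)^T$ satisfies $\dot Y=H\hat AH^{-1}Y$ and $Y(t_\circ)=I$. Therefore
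\[
\Phi(t_f,t_\circ)^T=H\,\hat\Phi(t_f,t_\circ)\,H^{-1}.
\]
Reversal turns deletions into recordings, and the points present at $t_f$ become preloaded points. The preceding estimates use the hypotheses only on the interval in question, and they do not use the relation $\psi_k=\psi(t_k)$. They therefore apply to $\hat\Phi$, and the identity transfers them to $\Phi$.
\end{proof}

Since the estimates are uniform over schedules, they also hold when recordings and deletions are chosen by feedback, provided Assumption~\ref{as:dwell} is respected. Theorem~\ref{thm:stable} extends as well to the tuner of \cite[Thm.~3]{lt22} with bounded $\phi$. Its right-hand side is $\N_t$ times that of \eqref{eq:tuner} with $\gamma_0=\gamma$, and passing to the clock $\int_0^t\N_s\,ds$ preserves both assumptions.

The Lyapunov function of \cite{lt22} is, up to a constant factor, \eqref{eq:V} with $c=w_k=2$. With those weights, the jump at a recording must be offset by later decay, whose rate depends on the richness of the stack. In \eqref{eq:V}, the growth of a point's weight is offset by the dissipation that the same point supplies. What remains is a multiple of $|v|^2$, and only recently recorded points contribute to it. This is why neither the richness nor $\overline N$ enters the dwell time.

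\section{Instability of high-order tuners under data replacement}
\label{sec:instab}

\subsection{Instability analysis}

We take $n=2$ and let the data rotate slowly. Fix $h>0$ and finitely many piecewise continuous $h$-periodic functions $\kappa_i\ge0$ and $\alpha_i$. For small $\omega$, consider
\begin{equation}
\label{eq:Krot}
K(t)=m(\omega)\sum_i\kappa_i(t)\,u\bigl(\omega(t+\alpha_i(t))\bigr)\,u^T\bigl(\omega(t+\alpha_i(t))\bigr),
\end{equation}
where $m$ is real analytic and $m(0)=1$. Let $\Lambda\coloneqq\sum_i\kappa_i$, $F\coloneqq\sum_i\kappa_i\alpha_i$, and $\nu\coloneqq h/(2\pi)$. The first lemma below estimates a number $J$, and the second shows that $J>0$ causes divergence.

\begin{lemma}
\label{lem:ripple}
Suppose that $\avg F=1$ and $\nu^2\sup\Lambda<1$. Then
\begin{equation}
\label{eq:eta}
\ddot\eta+\dot\eta+\Lambda\eta=F-1
\end{equation}
has a unique $h$-periodic solution $\eta$. With $D\coloneqq\nu\|\tilde F\|/(1-\nu^2\sup\Lambda)$, it satisfies
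\begin{equation}
\label{eq:J}
J\coloneqq\avg{(1+\dot\eta)^2-\sum_i\kappa_i(\eta-\alpha_i)^2}
\ge1-\avg{\sum_i\kappa_i\alpha_i^2}-D^2-\frac{2\nu\|\tilde\Lambda\|D}{\avg\Lambda}.
\end{equation}
\end{lemma}

\begin{proof}
Note that $\avg\Lambda>0$, since $\avg F=1$. Let $\eta$ be a periodic solution. Averaging \eqref{eq:eta}, and averaging its product with $\eta$, we obtain
\begin{equation}
\label{eq:avgs}
\avg{\Lambda\eta}=0,\qquad\avg{\Lambda\eta^2}-\|\dot\eta\|^2=\langle\tilde F\tilde\eta\rangle .
\end{equation}
The first identity gives $\avg{\Lambda\eta^2}\le\avg{\Lambda\tilde\eta^2}\le\nu^2(\sup\Lambda)\|\dot\eta\|^2$. The second then gives $\|\dot\eta\|\le D$. The same argument shows that a periodic solution of the homogeneous equation is constant, and hence zero. This proves existence and uniqueness.

Expanding $J$ and using \eqref{eq:avgs},
\[
J=1-\avg{\sum_i\kappa_i\alpha_i^2}+\langle\tilde F\tilde\eta\rangle+2\avg\eta .
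\]
By \eqref{eq:avgs} again, $\langle\tilde F\tilde\eta\rangle\ge-D^2$ and $\avg\Lambda|\avg\eta|=|\langle\tilde\Lambda\tilde\eta\rangle|\le\nu\|\tilde\Lambda\|D$.
\end{proof}

\begin{lemma}
\label{lem:floquet}
In the setting of Lemma~\ref{lem:ripple}, suppose that $J>0$, and let $K$ be given by \eqref{eq:Krot}. For every sufficiently small $\omega>0$, the solution of $\ddot z+\dot z+Kz=0$ with $z(0)=e_1$ and $\dot z(0)=0$ diverges exponentially. This remains true under either or both of the following changes:
\begin{enumerate}
\item[(i)] Some terms of \eqref{eq:Krot} are omitted during an initial interval that does not depend on $\omega$.
\item[(ii)] After $\omega$ is fixed, $R(\omega t)\Delta(t)R(-\omega t)$ is added to $K$, where $\Delta$ is $h$-periodic and sufficiently small in $L^1(0,h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variable $\zeta\coloneqq R(-\omega t)z$ satisfies the $h$-periodic equation
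\begin{equation}
\label{eq:frame}
\ddot\zeta+(I+2\omega\Omega)\dot\zeta+(\omega\Omega-\omega^2I)\zeta
+m(\omega)\sum_i\kappa_i\,u(\omega\alpha_i)u^T(\omega\alpha_i)\,\zeta=0,
\end{equation}
which depends analytically on $\omega$. At $\omega=0$ it splits into $\ddot\zeta_1+\dot\zeta_1=0$ and $\ddot\zeta_2+\dot\zeta_2+\Lambda\zeta_2=0$. The first equation has Floquet multipliers $1$ and $\exp(-h)$. By Lemma~\ref{lem:ripple}, $1$ is not a multiplier of the second. Hence $1$ is an algebraically simple multiplier, with solution $\zeta\equiv e_1$. It continues to a real analytic simple multiplier $\chi(\omega)$, with a Floquet solution
\[
\zeta=e_1+\omega\,(\xi_1,\xi_2)+O(\omega^2)\quad\text{in }C^1[0,h].
\]

Let $Q\coloneqq\frac12|z|^2+z^T\dot z=\frac12|\zeta|^2+\zeta^T\dot\zeta$. Since $\dot Q=|\dot z|^2-z^TKz$, we have
\begin{equation}
\label{eq:Q}
(\chi^2-1)\,Q(0)=\omega^2\int_0^h\Bigl[\dot\xi_1^2+(1+\dot\xi_2)^2-\sum_i\kappa_i(\xi_2-\alpha_i)^2\Bigr]dt+O(\omega^3).
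\end{equation}
Because $Q(0)=\frac12+O(\omega)$, it follows that $\chi=1+O(\omega^2)$. Hence $\xi_1$ and $\xi_2$ satisfy periodic boundary conditions. The terms of order $\omega$ in \eqref{eq:frame} show that $\ddot\xi_1+\dot\xi_1=0$ and that $\xi_2$ solves \eqref{eq:eta}. So $\xi_1$ is constant and $\xi_2=\eta$, and \eqref{eq:Q} becomes
\[
\chi=1+hJ\omega^2+O(\omega^3).
\]
Thus $\chi>1$ for small $\omega>0$.

Let $t_\circ$ be a multiple of $h$ beyond the initial interval in (i). At $\omega=0$, the solution starting from $(e_1,0)$ is constant, whichever terms are omitted. Its value at $t_\circ$ is the eigenvector of the simple multiplier, so it has a nonzero pairing with the corresponding left eigenvector. By continuity, the pairing is nonzero for small $\omega$. It is multiplied by $\chi$ in each later period, which proves exponential divergence. The simplicity of $\chi$, the inequality $\chi>1$, and the nonzero pairing all persist under the perturbations in (ii).
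\end{proof}

\begin{theorem}
\label{thm:unstable}
Let $a\le1/2$, $\kappa\le1/2$, $n=2$, and
\[
h=(1-\kappa^4)h_0 .
\]
There are a smooth PE regressor and a uniformly rich stack of finite size, whose recordings and deletions both occur with period $h$, such that a solution of \eqref{eq:tuner} with $\vartheta(0)=\theta(0)$ diverges exponentially.
\end{theorem}

\begin{proof}
We record a point at each time $jh$, $j\ge0$, and keep it for the time $\ell>0$ determined by
\begin{equation}
\label{eq:ell}
\frac{a\ell}{2}+\frac{\kappa\ell^2}{2h}=1 .
\end{equation}
By \eqref{eq:tangent}, $ac_\star/2+rc_\star^2/2=1$. Since $\kappa/h=r/(1-\kappa^4)$, comparison gives $c_\star\sqrt{1-\kappa^4}\le\ell\le c_\star$. Thus $1.45\le\ell\le1.68$.

We begin with an idealized signal. Let the point recorded at $jh$ have direction $u(\omega(jh+\ell))$, and let the current regressor have direction $u(\omega(t+\ell/2))$. Give all these vectors the length $M\coloneqq1/(\omega\sqrt\mu)$. The $i$th most recent point has age $\tau_i(t)\coloneqq(t\bmod h)+(i-1)h$. For $t\ge\ell$, the matrix $K$ has the form \eqref{eq:Krot} with $m(\omega)=1/(1+\omega^2)$ and
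\[
\kappa_0=a,\quad\alpha_0=\frac\ell2,\qquad
\kappa_i=\kappa\,\mathbf 1_{\{\tau_i<\ell\}},\quad\alpha_i=\ell-\tau_i\quad(1\le i\le\lceil\ell/h\rceil).
\]
For any continuous $g$, the mean of $\sum_{i\ge1}\kappa_ig(\tau_i)$ is $(\kappa/h)\int_0^\ell g$. Hence \eqref{eq:ell} gives $\avg F=1$ and $\avg\Lambda=2/\ell$. Using \eqref{eq:ell} and \eqref{eq:below},
\begin{align*}
1-\avg{\sum_i\kappa_i\alpha_i^2}
&=1-\frac{a\ell^2}{4}-\frac{\kappa\ell^3}{3h}
=\frac{\kappa\ell^3}{6h}-p(\ell)\\
&\ge\Bigl(\frac\kappa h-r\Bigr)\frac{\ell^3}{6}
=\frac{\kappa^4\ell}{3}\Bigl(1-\frac{a\ell}{2}\Bigr)
\ge\frac{\kappa^4\ell}{3}\Bigl(1-\frac{\ell}{4}\Bigr)\ge0.3\kappa^4 .
\end{align*}

We next bound the remaining terms of \eqref{eq:J}. The function $\Lambda$ takes values in an interval of length $\kappa$, so $\|\tilde\Lambda\|\le\kappa/2$ and $\sup\Lambda\le2/\ell+\kappa\le1.88$. The function $F$ jumps up by $\kappa\ell$ once per period and is otherwise nonincreasing, so $\|\tilde F\|\le\kappa\ell/2\le0.84\kappa$. Also $\nu\le\kappa/(2\pi r)\le0.385\kappa$. It follows that $\nu^2\sup\Lambda\le0.07$ and $D\le0.35\kappa^2$. Lemma~\ref{lem:ripple} now gives
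\[
J\ge\bigl(0.3-0.35^2-(0.385)(0.35)(0.84)\bigr)\kappa^4>0.06\kappa^4 .
\]
By Lemma~\ref{lem:floquet}(i), we can fix $\omega\in(0,\pi/h)$ for which the idealized system diverges.

To generate the data from one smooth regressor, take
\[
\phi(t)\coloneqq M\,u\bigl(\omega(t+\alpha(t))\bigr),
\]
where $\alpha$ is smooth and $h$-periodic, takes values in $[\ell/2,\ell]$, equals $\ell$ at the recording times, and equals $\ell/2$ outside short intervals around them. This regressor is PE, because it has constant length and $\phi(t+h)=R(\omega h)\phi(t)$. Finally, preload two points, equal to the same small multiple of $e_1$ and of $e_2$, and never delete them. They make the stack uniformly rich and add a small multiple of $I$ to $K$. Both modifications are covered by Lemma~\ref{lem:floquet}(ii).
\end{proof}

Define the \emph{critical dwell time} $h^*$ as the infimum of the $h$ for which \eqref{eq:tuner} is UGS for every dimension, every regressor, and every stack of finite size with dwell time $h$. Theorems~\ref{thm:stable} and \ref{thm:unstable} give the following.

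\begin{corollary}
\label{cor:critical}
If $a\le1/2$ and $\kappa\le1/2$, then
\[
1-\kappa^4\le\frac{h^*}{h_0}\le1+\frac{2\kappa^2}{5}.
\]
In particular, for $\gamma_0=\gamma$ and for $\gamma_0=0$,
\[
\frac1{h^*}=\Bigl(\frac89+O(\kappa)\Bigr)\frac{\beta^2\mu}{\gamma}\qquad\text{as }\kappa\to0 .
\]
\end{corollary}

Some restriction on $\kappa$ is needed even for the data-only tuner, which is stable at all gains when its stack is fixed and rich \cite[Thm.~5]{lt22}. Let $\beta=1$, $a=0$, $\kappa>4$, and $n=1$, and take a constant regressor with $\kappa\psi^2=4$. The solution of $\ddot z+\dot z+4z=0$ from $(1,0)$ first vanishes at a time $t_*<1$, with velocity $-2\exp(-t_*/2)<-1$. Record one point in each period $h$ and keep it for the time $t_*$. As $h\to\infty$, the flow over the rest of the period tends to $(z,v)\mapsto(z+v,0)$, so a Floquet multiplier tends to $-2\exp(-t_*/2)$. Hence no dwell time suffices for $\kappa>4$.

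\subsection{Online implementation}

Following \cite{cj11}, the implementation in \cite[Sec.~IV-B]{lt22} records a point at $t=0$, and then whenever
\begin{equation}
\label{eq:criterion}
\frac{|\phi(t)-\phi(t_{\mathrm{last}})|^2}{|\phi(t)|}\ge\varepsilon ,
\end{equation}
where $t_{\mathrm{last}}$ is the latest recording time. It stops when the stack holds $\overline N$ points. Nothing is deleted, so Assumption~\ref{as:dwell} holds for every $h$, and Theorem~\ref{thm:stable} applies when $a,\kappa\le1/2$. The outcome is different under \emph{cyclic replacement}, in which recording continues and each new point overwrites the oldest point of a full stack.

\begin{theorem}
\label{thm:cyclic}
Fix any gains, $\varepsilon>0$, and $\overline N\ge2$. With criterion \eqref{eq:criterion} and cyclic replacement, \eqref{eq:tuner} is UGS for every dimension and regressor if and only if
\[
\gamma_0+\overline N\gamma\le\beta\mu .
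\]
If this inequality fails, a solution with $\vartheta(0)=\theta(0)$ diverges exponentially for a sinusoidal PE regressor in $\R^2$, although the stack is uniformly rich from the second recording on.
\end{theorem}

\begin{proof}
Let $\Lambda\coloneqq a+\kappa\overline N$. If $\Lambda\le1$, then $0\le K\le I$. The usual circle-criterion computation, with the Lyapunov function of \cite{gaudio21}, gives
\[
\frac{d}{dt}\bigl(|z+v|^2+|v|^2\bigr)=-2v^T(I-K)v-2(z+v)^TK(z+v)\le0,
\]
which proves UGS.

Suppose that $\Lambda>1$. For $h>0$ and $0<\omega h<\pi$, take
\[
\phi(t)=M\,u\bigl(\omega(t+\alpha_0)\bigr),\qquad
M\coloneqq\frac{\varepsilon}{4\sin^2(\omega h/2)},\qquad
\alpha_0\coloneqq\frac{1+\kappa\overline N^2h/2}{\Lambda}.
\]
The left side of \eqref{eq:criterion} equals $4M\sin^2(\omega(t-t_{\mathrm{last}})/2)$, so recordings occur exactly at the multiples of $h$. Consecutive points make the angle $\omega h$, which gives uniform richness. Once the stack is full, $K$ has the form \eqref{eq:Krot} with $\kappa_0=a$, with $\kappa_i=\kappa$ and $\alpha_i=\alpha_0-\tau_i$ for $1\le i\le\overline N$, and with
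\[
m(\omega)=\Bigl(1+\frac{16\sin^4(\omega h/2)}{\mu\varepsilon^2}\Bigr)^{-1}.
\]
The choice of $\alpha_0$ gives $\avg F=1$. As $h\to0$, every $\alpha_i$ tends uniformly to $1/\Lambda$, so the right side of \eqref{eq:J} tends to $1-1/\Lambda>0$. Fix a small $h$ and apply Lemma~\ref{lem:floquet}.
\end{proof}

In this example, the variation of $K$ per unit time after the stack fills tends to zero with $\omega$. A bound on that variation alone therefore cannot replace the dwell time in Theorem~\ref{thm:stable}.

\section{Sliding-window memory for high-order tuners}
\label{sec:window}

The thresholds become exact when the sum over the stack is replaced by an integral. Windowed integrals of the data are used, for example, in composite learning \cite{panyu16}. For $W>0$, consider
\begin{equation}
\label{eq:window}
\dot\theta=-\beta(\theta-\vartheta),\qquad
\dot\vartheta=-\gamma\int_{t-W/\beta}^{t}\frac{\phi(s)\left(\phi^T(s)\theta(t)-y^*(s)\right)}{\N_s}\,ds,
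\end{equation}
with $\phi=0$ at negative times. Let $\rho\coloneqq\gamma/(\beta^2\mu)$. After rescaling time, the error satisfies $\ddot z+\dot z+Kz=0$ with $K(t)=\rho\int_{t-W}^t\psi\psi^T$.

\begin{theorem}
\label{thm:window}
The tuner \eqref{eq:window} is UGS for every dimension, every regressor, and every $W>0$ if and only if $\rho\le8/9$. For a fixed $W\in(0,3/2]$, it is UGS for every dimension and regressor if and only if
\begin{equation}
\label{eq:curve}
\rho W\le\frac{2}{1+\sqrt{1-W^2/3}} .
\end{equation}
\end{theorem}

\begin{proof}
Let $c>1$ be constant, and let $w\ge0$ be Lipschitz on $[0,W]$, with $w(0)=0$ and $w'<2$. Define
\[
V\coloneqq|z+v|^2+(c-1)|v|^2+\rho\int_{t-W}^tw(t-s)\bigl(\psi^T(s)z(t)\bigr)^2ds .
\]
This function is bounded above and below by positive multiples of $|x|^2$. The boundary terms in its derivative are nonpositive. Computing as in \eqref{eq:Vdot} and completing the square, we obtain
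\begin{equation}
\label{eq:Vwindow}
\dot V\le\Bigl(2-2c+\rho\int_0^W\frac{(c-w)^2}{2-w'}\,d\tau\Bigr)|v|^2 .
\end{equation}
For $c=3/2$ and $w(\tau)=\min\{\tau,3/2\}$, the integral is at most $9/8$. Hence $\rho\le8/9$ suffices for every $W$. At $W=3/2$, this condition is \eqref{eq:curve}.

For $W<3/2$, take
\[
c=1+\sqrt{1-W^2/3},\qquad g(\tau)\coloneqq\frac{c+W}{2}-\tau,\qquad w(\tau)=\frac{\tau(W-\tau)}{g(\tau)} .
\]
Since $c>W$, we have $g>W-\tau$ and $0\le w\le\tau<c$ on $[0,W]$. Differentiating $wg=\tau(W-\tau)$ gives $(2-w')g=c-w>0$. The integral in \eqref{eq:Vwindow} therefore equals
\[
\int_0^W(c-w)g\,d\tau=\frac{c^2W}{2}-\frac{W^3}{6}=Wc(c-1).
\]
Thus $\dot V\le(c-1)(\rho Wc-2)|v|^2$, and \eqref{eq:curve} is sufficient.

Conversely, suppose that $W\le3/2$ and that \eqref{eq:curve} fails. The right side of \eqref{eq:curve} is the smaller of the two distinct roots of $W^2L^2/12-L+1$. We can therefore choose $L\in(0,\rho W)$ at which this quadratic is negative. Take $\phi(t)=Mu(\omega(t+W/2))$, with $M$ chosen so that $\rho W|\psi|^2=L$. For $t\ge W$, the variable $\zeta=R(-\omega t)z$ satisfies the time-invariant equation
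\[
\ddot\zeta+(I+2\omega\Omega)\dot\zeta+\bigl(\omega\Omega-\omega^2I+\operatorname{diag}(k_1,k_2)\bigr)\zeta=0,
\]
where
\[
k_1=\frac LW\int_{-W/2}^{W/2}\sin^2(\omega s)\,ds=\frac{LW^2\omega^2}{12}+O(\omega^4),\qquad k_2=L-k_1 .
\]
Its characteristic polynomial is a monic quartic with constant term
\[
(k_1-\omega^2)(k_2-\omega^2)+\omega^2=\omega^2\Bigl(\frac{W^2L^2}{12}-L+1\Bigr)+O(\omega^4).
\]
This is negative for small $\omega>0$, so the polynomial has a positive real root and a solution diverges. The case $W=3/2$ shows that $\rho\le8/9$ is necessary in the first statement.
\end{proof}

\section{Numerical values}
\label{sec:num}

Table~\ref{tab:values} evaluates Corollary~\ref{cor:critical} for $\beta=1$ and $\mu=0.2$. The entries are the proved bounds, rounded outward, and involve no simulation.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
$\gamma_0$ & $\gamma$ & $\kappa$ & lower bound on $h^*$ & upper bound on $h^*$\\
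\hline
0.1 & 0.1 & 0.5 & 1.132 & 1.329\\
0 & 0.1 & 0.5 & 0.527 & 0.619\\
0.02 & 0.02 & 0.1 & 0.1265 & 0.1272\\
0 & 0.02 & 0.1 & 0.1124 & 0.1130\\
\hline
\end{tabular}
\caption{Bounds on the critical dwell time.}
\label{tab:values}
\end{table}

The first row uses the gains of \cite[Sec.~VI]{lt22}. At those gains, replacing at most one point every $1.33$ time units is safe for a stack of any finite size, whereas a dwell time of $1.13$ is not. The experiments of \cite{lt22} also use $\overline N=10$ and $\varepsilon=1$, so $\gamma_0+\overline N\gamma=1.1$ exceeds $\beta\mu=0.2$. By Theorem~\ref{thm:cyclic}, the same design with cyclic replacement diverges for some sinusoidal regressor. These are worst-case statements. They make no claim about the particular regressor simulated in \cite{lt22}, and the divergence we construct is slow, with exponent of order $\omega^2$. The exact value of $h^*$ at a fixed $\kappa>0$, within the interval of Corollary~\ref{cor:critical}, remains open.

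\end{document}
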